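# Robust Satisficing Beyond the Brier Score: The Exact Pass–Memory Exponent of Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Brier score, the least fragile mixture of $M$ predictors on $K$ classes can be computed from moments gathered in one pass over the data. We determine which other losses allow this and what the remaining ones cost. We consider convex nonincreasing losses of the probability given to the true label, with data in arbitrary order. Memory is measured up to factors polynomial in $M$, $K$ and the word length. For polynomial losses, one pass suffices with no further cost. For every other loss, minimizing fragility with aspiration slack $\varepsilon$ in a fixed number $p$ of passes requires memory $\varepsilon^{-2/p+o(1)}$, in the worst case over data and aspiration levels. We give a matching algorithm for cross-entropy and for a class of losses with comparable curvature. It handles any discrepancy between label distributions and needs no conditioning assumption. For the non-polynomial losses in this class, minimizing average risk has exponent exactly $1/p$, so robustness doubles the exponent. In particular, for cross-entropy at accuracy $N^{-1/2}$ on $N$ examples, the optimal memory exponent in $N$ is $1/p$, already with $O(\log N)$ models and classes.

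## 1 Introduction

Ensemble weights fitted to one label distribution can perform poorly under another. Robust satisficing (RS) addresses this by fixing a target risk and minimizing *fragility*, the rate at which the risk may exceed the target as the distribution moves [2, 3]. Cetinkaya, Agirman and Tekin [1] applied RS to mixtures of pretrained predictors. Their Robust Satisficing Ensemble (RSE) scales because the Brier score is quadratic. One scan produces $O(M^2K)$ moments, after which the calibration set can be discarded.

They name two further directions: losses other than the Brier score, and summaries maintained while the label distribution drifts. Both lead to the same question. **For which losses can robust aggregation be decoupled from the sample size, and what is the best substitute when it cannot?** The main case is cross-entropy, which is neither polynomial nor bounded.

We study this question for convex nonincreasing losses of the true-label probability. Algorithms may read the data $p$ times, in an order they do not control. Our contributions, up to factors polynomial in the numbers of models and classes and in the word length, are:

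- **Only polynomial losses can be cached.** For every other loss and every fixed $p$, fragility minimization with slack $\varepsilon$ needs memory $\varepsilon^{-2/p+o(1)}$ in the worst case. This holds for all algorithms, whatever they store.
- **An algorithm with the optimal exponent for cross-entropy.** If $\ell''(u)\asymp u^{-\beta}$ for some $\beta\in[0,2]$, memory $\varepsilon^{-2/p}$ suffices. The bound does not depend on the target, the fragility, the discrepancy or the correlations between models.
- **The price of robustness.** For non-polynomial losses with this curvature, minimizing average risk has exponent exactly $1/p$. This covers stacking under log loss and maximum likelihood for mixture weights. The $1/p$ lower bound also holds for RS with two classes and fragility of constant order.

### 1.1 Related Works

**Table 1.** Closest results on summaries and passes. Polynomial factors in the dimension and logarithmic factors are omitted.

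| Work | Problem | Passes | Memory |
|---|---|---|---|
| RSE [1] | Brier class risks | 1 | moments suffice |
| [5, 6] | evaluating $\ell_q$ ($q$ not an even integer) or logistic loss | one summary | $\Omega(\varepsilon^{-2})$ |
| [8] | exact planar linear programming | $p$ | $\Omega(N^{1/(2p)})$ |
| **This paper** | RS, any non-polynomial convex nonincreasing loss | fixed $p$ | at least $\varepsilon^{-2/p+o(1)}$ |
| **This paper** | RS, cross-entropy | $p$ | $O(\varepsilon^{-2/p})$ |

Approximating a loss by a polynomial gives approximate sufficient statistics [4], whose number grows as $M$ raised to the degree. Li, Wang and Woodruff [5] proved that summaries for evaluating $\ell_q$ norms need $\widetilde\Omega(\varepsilon^{-2})$ bits unless $q$ is an even integer. Dexter, Drineas and Khanna [6] transferred this bound to the logistic loss. These are the closest precedents for our dichotomy, and our use of Fourier coefficients on the cube follows [5]. They treat particular losses, function evaluation and a single summary.

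Tradeoffs of the form $N^{1/p}$ go back to Munro and Paterson's work on selection [7]. Assadi, Karpov and Zhang [8] studied such tradeoffs for linear programming. We use pointer chasing [9], a standard source of multi-pass lower bounds [10, 11] that has also been applied to continual learning with a specially built hypothesis class [12]. Our reductions work for an arbitrary prescribed non-polynomial loss, even an analytic one, and lose nothing in the exponent.

Our algorithm builds on leverage-score sampling [15], its streaming implementation [16], and iterative refinement [13]. Jambulapati, Lee, Liu and Sidford [14] combine refinement with sparsified Bregman divergences to minimize a single sum of losses. Their refinement step needs superlinear growth of the divergence, which fails for cross-entropy. We restore it on a region that provably contains a near-optimal ensemble, and we locate that region without knowing the optimal fragility.

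## 2 Problem Formulation

Let $M,K\ge2$, and write $\Delta_M$ for the probability simplex. The data are $N$ pairs $(a_i,y_i)$ with $y_i\in[K]$ and $a_i\in[0,1]^M\setminus\{0\}$. The $m$-th entry of $a_i$ is the probability that model $m$ gives to the true label, and is a multiple of $2^{-b}$. Class $j$ occurs $N_j\ge1$ times.

A *loss* is a continuous, convex, nonincreasing function $\ell:(0,1]\to\mathbb R$, extended to $0$ by its limit. The class risks of $w\in\Delta_M$ are
$$r_j(w)=\frac1{N_j}\sum_{i:\,y_i=j}\ell(a_i^\top w),\qquad r(w)=(r_1(w),\dots,r_K(w)).$$
Cross-entropy is $\ell(u)=-\log u$, and the binary Brier score is $2(1-u)^2$.

Fix a reference distribution $q_{\rm ref}\in\Delta_K$ with full support. A *discrepancy* $\Delta(q,q_{\rm ref})$ is finite and nonnegative, and vanishes at $q=q_{\rm ref}$. The main example is the KL divergence. For a risk vector $\rho$, put
$$\Phi(\kappa;\rho)=\sup_{q\in\Delta_K}\{q^\top\rho-\kappa\Delta(q,q_{\rm ref})\},\qquad \kappa_\tau(\rho)=\inf\{\kappa\ge0:\Phi(\kappa;\rho)\le\tau\}.$$
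The fragility of $w$ at aspiration level $\tau$ is $\kappa_\tau(r(w))$. As a function of $\rho$, $\Phi$ is convex and nondecreasing, and it commutes with adding constants. For finite $\kappa$, we have $\kappa_\tau(\rho)\le\kappa$ if and only if $\Phi(\kappa;\rho)\le\tau$. In particular, fragility is lower semicontinuous.

**Definition 2.1 (Tasks).** Let $0<\varepsilon\le1/2$. In the *RS task*, we are promised that $\kappa^*=\min_w\kappa_\tau(r(w))$ is finite. We must return $\hat w\in\Delta_M$ such that
$$q^\top r(\hat w)\le\tau+\varepsilon+\kappa^*\Delta(q,q_{\rm ref})\qquad\text{for all }q\in\Delta_K.\tag{1}$$
In the *ERM task*, we must minimize $q_{\rm ref}^\top r(w)$ over $\Delta_M$ to within $\varepsilon$.

A $p$-pass algorithm reads the examples $p$ times in the same arbitrary order. It retains at most $S$ bits between consecutive examples and produces its output from its final state. It must succeed with probability at least $2/3$ on every input. The problem parameters are known to it, and computation is not charged. The word length is $L=b+\log_2(NMK/\varepsilon)$.

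**Definition 2.2 (Memory exponent).** The exponent $\alpha_p^{\rm RS}(\ell)$ is the infimum of the $\alpha\ge0$ for which, for some constant $C$, the RS task can always be solved in $p$ passes with $C(MKL)^C\varepsilon^{-\alpha}$ bits. The exponent $\alpha_p^{\rm ERM}(\ell)$ is defined in the same way.

**Definition 2.3 (Curved loss).** A loss is *curved* if it is twice continuously differentiable and there are $\beta\in[0,2]$ and $c_-,c_+>0$ with
$$c_-u^{-\beta}\le\ell''(u)\le c_+u^{-\beta}\qquad(0<u\le1).$$

Cross-entropy is curved. So are the losses $(1-u^\gamma)/\gamma$ for $0<\gamma<1$, the exponential loss, and the logistic loss $\log(1+e^{-s(2u-1)})$ at any fixed scale $s>0$.

**Theorem 2.4 (Memory exponent of aggregation).** *Fix a loss $\ell$, a discrepancy and an integer $p\ge1$.*

*(a) If $\ell$ is a polynomial, then $\alpha_p^{\rm RS}=\alpha_p^{\rm ERM}=0$.*

*(b) If $\ell$ is not a polynomial, then $\alpha_p^{\rm RS}\ge2/p$ and $\alpha_p^{\rm ERM}\ge1/p$.*

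*(c) If $\ell$ is curved and not a polynomial, then*
$$\alpha_p^{\rm RS}=\frac2p,\qquad \alpha_p^{\rm ERM}=\frac1p.$$

The quantitative bounds behind the theorem have two further consequences.

**Corollary 2.5 (Cross-entropy at sampling accuracy).** *Fix $p$ and $\gamma>0$, and consider the RS task for cross-entropy with $\varepsilon=N^{-1/2}$. If $M,K,b=O(\log N)$, then $N^{1/p}\operatorname{polylog}N$ bits suffice. For infinitely many $N$, there are $M,K,b=O_{p,\gamma}(\log N)$ for which $N^{1/p-\gamma}$ bits are necessary.*

**Corollary 2.6 (Passes under polynomial memory).** *Let $\ell$ be curved and not a polynomial. The RS task can be solved with $(MKL)^{O(1)}$ bits in $\lceil\log(1/\varepsilon)/\log M\rceil$ passes. Conversely, for each $C$ there is $c>0$ with the following property. If $K=M$ is large and $\log(1/\varepsilon)\le\sqrt M$, then an algorithm with $(MKL)^C$ bits needs more than $c\log(1/\varepsilon)/\log M$ passes in the worst case.*

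Appendix G derives these statements from the propositions of the next two sections.

## 3 A Multi-Pass Satisficing Algorithm

In this section $\ell$ is curved, and constants depend only on $\ell$.

### 3.1 One-Pass Risk Surrogates

Choose $C_0\ge2$ with $|\ell'(u)|\le C_0/u$. Then
$$\ell(su)\le\ell(u)+C_0\log(1/s)\qquad(0<s\le1).\tag{2}$$
Let $\nu$ be the largest power of two with $M\nu\le\varepsilon/(8C_0)$. For a sufficiently large constant $C_1$, set
$$R=8M\big(1+\log_2(1/\nu)\big),\qquad A=C_1R^2,\qquad \xi=\varepsilon/20.$$
We work in $\mathcal D=\{w\in\Delta_M:w_m\ge\nu\text{ for all }m\}$. A *center* $c\in\mathcal D$ defines the convex region
$$\mathcal T_c=\{v\in\mathcal D:v\le Rc\text{ coordinatewise}\}.$$

Put $u_i=a_i^\top c$, and let $\omega_i$ be $u_i^{-\beta}$ rounded down to a power of two. Define
$$Q_j(v)=\frac1{N_j}\sum_{y_i=j}\omega_i\big(a_i^\top(v-c)\big)^2,\qquad J_j(v,v')=r_j(v)+r_j(v')-2r_j\Big(\frac{v+v'}2\Big).$$
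The quadratic $Q_j$ is a reweighted analogue of the moments cached by RSE. Our surrogate keeps the value and gradient of $r_j$ at $c$. It estimates the remainder from a small sample, chosen according to leverage in $Q_j$.

**Lemma 3.1 (Surrogates).** *Let $c\in\mathcal D$ and $0<\eta\le1$. One pass with $O(KM^3L^2A^2/\eta^2)$ bits produces every $Q_j$ together with convex functions $\tilde r_j$. With probability at least $1-1/(3RL)$, the errors $E_j=\tilde r_j-r_j$ satisfy, for all $j$ and all $v,v'\in\mathcal T_c$,*
$$|E_j(v)|\le\eta Q_j(v)+\xi,\tag{3}$$
$$|E_j(v)-E_j(v')|\le\tfrac14J_j(v,v')+\eta^2\big(Q_j(v)+Q_j(v')\big)+\xi.\tag{4}$$
*Moreover, for all $v\in\mathcal T_c$ and $\delta\in[0,1]$,*
$$r_j(\delta c+(1-\delta)v)\le\delta r_j(c)+(1-\delta)r_j(v)-\delta(1-\delta)Q_j(v)/A.\tag{5}$$

The proof is in Appendix A. By (3), the function $\hat r^{\,c}_j=\tilde r_j+\eta Q_j+\xi$ is an upper bound for $r_j$ on $\mathcal T_c$.

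### 3.2 Minimizing Fragility

The algorithm starts with a relaxed aspiration level and lowers it geometrically toward $\tau$. Each pass needs a center that is nearly satisfactory and whose region contains a near-optimal ensemble. Which center qualifies depends on the unknown $\kappa^*$, so the algorithm keeps a short list that covers all its possible values.

On $\mathcal D$, each $r_j$ is $(C_0/\nu)$-Lipschitz in $\ell_1$. *Rounding* means moving to a fixed net of $\mathcal D$ with mesh $\xi\nu/C_0$. A rounded point takes $O(ML)$ bits. Rounding changes each risk by at most $\xi$ and at worst halves each coordinate.

> **Algorithm 1: Multi-pass robust satisficing**
>
> 1. Set $\varepsilon_0=C_0\log M$, $\ \delta=\varepsilon^{1/p}/(4\varepsilon_0)$, $\ \eta=\delta/(2A)$ and $\mathcal C_0=\{\mathbf 1/M\}$.
> 2. For $t=0,\dots,p-1$:
>    - (a) In one pass, build $\hat r^{\,c}$ for every $c\in\mathcal C_t$.
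>    - (b) Set $\tau_t=\tau+\varepsilon/4+\delta\varepsilon_t+2\xi$ and $\varepsilon_{t+1}=\delta\varepsilon_t+3\xi$.
>    - (c) For each $m\in[M]$ and each integer $0\le k\le\log_2(1/\nu)$, minimize $\kappa_{\tau_t}(\hat r^{\,c}(v))$ over $c\in\mathcal C_t$ and $v\in\mathcal T_c$ with $v_m\ge2^{-k}$. Skip empty problems. Call the minimizer $v^{mk}$ and the minimum its *score*.
>    - (d) Sort the points $v^{mk}$ by increasing score. Let $\mathcal C_{t+1}$ consist of the rounded averages of all nonempty prefixes.
> 3. Return the first point $\hat w$ of the last sorted list, and its score $\hat\kappa$.

**Proposition 3.2 (Fragility).** *For a curved loss and any discrepancy, the RS task can be solved in $p$ passes with $O(K(ML)^{13}\varepsilon^{-2/p})$ bits, uniformly in $p$. On success, the algorithm also returns a certificate $\hat\kappa$ with $\kappa_{\tau+\varepsilon}(r(\hat w))\le\hat\kappa\le\kappa^*$.*

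**Proof sketch.** Move a fraction $1-\delta$ of the way from a good center to a near-optimal ensemble. The gain from curvature in (5) pays for the error in (3), in all classes at once. The slack therefore contracts by a factor $\delta$. The points with score at most $\kappa^*$ form a prefix, and their average is a good center for the next pass. See Appendix B.1.

### 3.3 Minimizing Average Risk

**Proposition 3.3 (Average risk).** *For a curved loss, the ERM task can be solved in $p$ passes with $O(K(ML)^9\varepsilon^{-1/p})$ bits.*

**Proof sketch.** A single average is minimized by comparing its values at nearby points. We can therefore use (4) in place of (3). The same sample then contracts the error at rate $O(A\eta^2)$ instead of $O(A\eta)$. See Appendix B.2.

## 4 Memory Lower Bounds

Fix $d\ge2$ and a non-polynomial loss. Appendix D provides a bounded random shift $U$ and an interval $I=[u-\iota,u+\iota]$ with two properties. The set $I+\operatorname{supp}U$ is a compact subset of $(0,1)$. The function $\phi(s)=\mathbb E\,\ell(s+U)$ is smooth on $I$, and its first $d+1$ derivatives have no zero there. For cross-entropy, $U=0$ and $I=[1/4,3/4]$ work for every $d$.

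For integers $n\ge2$ and $p\ge1$, set
$$B=n^d,\quad M=2(p+1)dn,\quad \Lambda=2(p+1)d,\quad h=\frac\iota\Lambda,\quad Z=1+\frac{h^{-d}}{\min_I|\phi^{(d)}|}.\tag{6}$$

**Proposition 4.1 (Fragility).** *There is a constant $C$, depending only on $(\ell,U,I)$, such that the following holds for every discrepancy. Let $K=M$, let $q_{\rm ref}$ be uniform, and let*
$$\varepsilon=\big(CM^4Z\sqrt B\big)^{-p}.$$
*Any $p$-pass algorithm for the RS task needs at least $B/(16p^3)$ bits. The hard instances have $\kappa^*=0$, $b=O(\log(1/\varepsilon))$ and $\varepsilon^{-2}\le N=O(M^2\varepsilon^{-2}\log(1/\varepsilon))$.*

**Proof sketch.** Because $\phi^{(d)}\ne0$, a class risk can store a random table with $B$ entries, at amplitude about $B^{-1/2}$. A block of weights acts as the address. Two classes with opposite signs force one coordinate of the next block to equal the addressed entry. A satisfactory ensemble must therefore follow $p$ successive pointers. Errors grow by a factor of about $\sqrt B$ at each step. See Appendix E.

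**Remark 4.2 (Label drift).** In these instances, each class consists of independent draws from a fixed class-conditional law, and the classes arrive one after another. Drift in the label distribution is thus enough to force the bound.

**Proposition 4.3 (Two classes).** *Fix $p$ and $d\ge2^{p+3}$, and let $n\to\infty$. Take $K=2$ and $q_{\rm ref}$ uniform. There are $N=n^{O(1)}$, $b=O(\log n)$ and $\varepsilon=\Theta(n^{-dp-k_p})$, with $k_p$ depending only on $p$, for which the ERM task needs $B/(16p^3)$ bits in $p$ passes. The same bound holds for the RS task under KL, on instances where $\kappa^*$ tends to a constant in $(0,\infty)$.*

**Proof sketch.** The pairs of classes are replaced by approximately quadratic penalties inside one class. Each pointer then costs a factor of about $B$ in accuracy. See Appendix F.

## 5 Conclusion, Limitations, and Future Work

Among convex nonincreasing losses of the true-label probability, the one-pass caching behind RSE is available exactly for polynomials. For cross-entropy, additional passes substitute for memory, with exponent $2/p$ for fragility and $1/p$ for average risk.

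The results determine exponents. The polynomial factors in our upper bounds are large, and we make no claim about running time or practical speed. The lower bounds need a growing model pool and a non-random data order. Independent samples from one distribution can permit much better one-pass statistical guarantees [17].

Two cases remain open. Under KL with $\kappa^*$ of constant order, our bounds place the exponent for curved non-polynomial losses between $1/p$ and $2/p$. For non-polynomial losses that are not curved, we prove only lower bounds.

## Appendix A. Construction of the Surrogates

### A.1 Scalar inequalities

Let $u\in(0,1]$ and $\omega\in[u^{-\beta}/2,u^{-\beta}]$. Put
$$D(s)=\ell(s)-\ell(u)-\ell'(u)(s-u),\qquad J(s,s')=\ell(s)+\ell(s')-2\ell\big(\tfrac{s+s'}2\big).$$

**Lemma A.1.** *If $C_1$ is large enough, then for all $s,s'\in[\nu u,Ru]\cap(0,1]$:*

1. $\ell''(s)\ge2\omega/A$;
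2. $0\le D(s)\le A\omega(s-u)^2$;
3. $(D(s)-D(s'))^2\le A\,J(s,s')\,\omega\big[(s-u)^2+(s'-u)^2\big]$.

*Proof.* The first claim follows from $\ell''(s)\ge c_-R^{-2}u^{-\beta}$.

The mean of $x^{-2}$ between $z$ and $u$ is $1/(uz)$. Since $\beta\le2$, Jensen's inequality gives
$$|\ell'(z)-\ell'(u)|\le c_+|z-u|(uz)^{-\beta/2}.$$
Suppose $s'\le s$. Using $s'\log(s/s')\le s-s'$, we get
$$\int_{s'}^sz^{-\beta/2}\,dz\le s^{1-\beta/2}\log\frac s{s'}\le s^{-\beta/2}(s-s')\Big(1+\log\frac s{s'}\Big).$$
Also $1+\log(R/\nu)\le CR$. Hence
$$|D(s)-D(s')|\le CR\,\max\{|s-u|,|s'-u|\}\,(us)^{-\beta/2}(s-s').$$
Taking one of the two points equal to $u$ gives the second claim, because the larger point is then at least $u$. For the third claim, square the display and use $J(s,s')\ge c_-s^{-\beta}(s-s')^2/4$. ∎

For $v\in\mathcal T_c$ we have $\nu c\le v\le Rc$. Since $a_i\ge0$, the lemma applies with $u=u_i$ and $s=a_i^\top v$. Its first claim is a strong convexity bound, which gives (5) after averaging.

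### A.2 Proof of Lemma 3.1

Fix a class $j$. All sums below run over that class.

**Sampling.** Put
$$G=\sum_i\omega_ia_ia_i^\top,\qquad \mathrm{lev}_i=\omega_ia_i^\top G^+a_i=\sup_{x:\,x^\top Gx>0}\frac{\omega_i(a_i^\top x)^2}{x^\top Gx}.$$
Then $\sum_i\mathrm{lev}_i\le M$, and
$$\omega_i\big(a_i^\top(v-c)\big)^2\le\mathrm{lev}_i\,N_jQ_j(v).\tag{7}$$
Let $\lambda=CML$ for a large constant $C$, and set
$$n_0=8A^2\lambda/\eta^2,\qquad \pi_i=\min\{1,\lceil Nn_0\,\mathrm{lev}_i\rceil/N\}.$$
We retain the examples independently, with probabilities $\pi_i$.

To do this in one pass, give each arriving example a uniform tag in $\{1/N,2/N,\dots,1\}$. Keep the example as long as its tag is at most the value of $\pi_i$ computed from the current partial sum $G$. Leverage scores can only decrease as rows are added, so the final sample has the required law.

At each time, the sample size is a sum of independent indicators with mean at most $n_0M+1$. By Bernstein's inequality and a union bound, it stays $O(n_0M)$ except with probability $2Ne^{-\lambda}$. We abort otherwise.

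**The surrogate.** Let $D_i(v)=\ell(a_i^\top v)-\ell(u_i)-\ell'(u_i)\,a_i^\top(v-c)$, and define
$$\tilde r_j(v)=r_j(c)+\nabla r_j(c)^\top(v-c)+\frac1{N_j}\sum_{i\text{ retained}}\frac{D_i(v)}{\pi_i}.$$
The summands of the value and gradient are rounded to within $\xi/12$. This changes $\tilde r_j$ by an affine function bounded by $\xi/4$. The matrix $G$ is stored exactly. Every stored number has $O(L)$ bits, so the class uses $O(n_0M^2L)$ bits, as claimed.

**Concentration.** Ignore rounding for now. The error $E_j(v)$ is a sum of independent centered terms. Only indices with $\pi_i<1$ contribute, and these have $\pi_i\ge n_0\mathrm{lev}_i$. Bernstein's inequality bounds such a sum by $\sqrt{2\lambda V}+\lambda Y$ with probability at least $1-2e^{-\lambda}$, where $V$ bounds its variance and $Y$ bounds each term.

For fixed $v$, Lemma A.1(2) and (7) allow $Y=AQ_j(v)/n_0$ and $V=A^2Q_j(v)^2/n_0$. This gives $|E_j(v)|\le\eta Q_j(v)$.

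For fixed $v,v'$, put $\bar Q=Q_j(v)+Q_j(v')$. Lemma A.1(2, 3) and (7) allow $Y=A\bar Q/n_0$ and $V=AJ_j(v,v')\bar Q/n_0$ for the increment. Since $\sqrt{xy}\le x/4+y$,
$$|E_j(v)-E_j(v')|\le\tfrac14J_j(v,v')+3\lambda A\bar Q/n_0\le\tfrac14J_j(v,v')+\eta^2\bar Q.$$

**Uniformity.** We have $\pi_i\ge1/N$ and $(a_i)_m/u_i\le1/\nu$. Thus $E_j$, $Q_j$ and $J_j$ are $O(N/\nu^2)$-Lipschitz in $\ell_1$. Take a net of $\mathcal T_c$ with mesh $\xi\nu^2/(CN)$ and $e^{O(ML)}$ points. A union bound over classes and pairs of net points gives the stated failure probability when the constant in $\lambda$ is large. Passing from the net to $\mathcal T_c$ costs at most $\xi/2$, and so does rounding. This proves (3) and (4). ∎

## Appendix B. Convergence of the Multi-Pass Procedures

We may assume $p\le\lceil\log_2(1/\varepsilon)\rceil\le L$, since at that value $\varepsilon^{-2/p}\le4$. Each pass uses fresh randomness and at most $R/8$ centers. Hence all surrogates satisfy Lemma 3.1 with probability at least $2/3$, and we assume that they do. Note that $\delta\le1/4$ and $\delta^p\varepsilon_0\le\varepsilon/4$.

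By (2) and monotonicity, every $w\in\Delta_M$ satisfies, coordinatewise,
$$r\big((1-M\nu)w+\nu\mathbf 1\big)\le r(w)+\varepsilon/4,\qquad r(\mathbf 1/M)\le r(w)+\varepsilon_0.\tag{8}$$

### B.1 Proof of Proposition 3.2

Let $w^*$ attain $\kappa^*$. Put $w^\circ=(1-M\nu)w^*+\nu\mathbf 1\in\mathcal D$ and $\Phi^*=\Phi(\kappa^*;\cdot)$. By (8), $\Phi^*(r(w^\circ))\le\tau+\varepsilon/4$. We show by induction that some $c\in\mathcal C_t$ satisfies
$$w^\circ\le Rc,\qquad \Phi^*(r(c))\le\tau+\varepsilon/4+\varepsilon_t.\tag{9}$$
For $t=0$ this follows from (8).

Given such a $c$, let $v^\circ=\delta c+(1-\delta)w^\circ\in\mathcal T_c$. Then $Q_j(v^\circ)=(1-\delta)^2Q_j(w^\circ)$. Using (3), then (5) with $\delta=2A\eta$,
$$\hat r^{\,c}_j(v^\circ)\le r_j(v^\circ)+2\eta Q_j(v^\circ)+2\xi\le\delta r_j(c)+(1-\delta)r_j(w^\circ)+2\xi.$$
It follows that $\Phi^*(\hat r^{\,c}(v^\circ))\le\tau_t$, that is, $\kappa_{\tau_t}(\hat r^{\,c}(v^\circ))\le\kappa^*$.

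Let $\mathcal P$ be the prefix of points with score at most $\kappa^*$. For each $m$, choose $k$ with $2^{-k}\le v_m^\circ<2^{1-k}$. The pair $(c,v^\circ)$ is feasible for problem $(m,k)$. So $v^{mk}\in\mathcal P$, and its $m$-th coordinate is at least $v^\circ_m/2\ge w_m^\circ/4$. Since $|\mathcal P|\le R/8$, the average of $\mathcal P$ is at least $2w^\circ/R$. Its rounded version $c'$ satisfies $w^\circ\le Rc'$.

The surrogates are upper bounds, so every $v\in\mathcal P$ has $\Phi^*(r(v))\le\tau_t$. Convexity then gives $\Phi^*(r(c'))\le\tau_t+\xi$. This is (9) for $t+1$.

In the last pass $\mathcal P$ is nonempty, so $\kappa_{\tau_{p-1}}(r(\hat w))\le\hat\kappa\le\kappa^*$. Furthermore,
$$\tau_{p-1}\le\tau+\varepsilon/4+\delta^p\varepsilon_0+4\xi\le\tau+\varepsilon.$$
The memory is $O(RKM^3L^2A^4/\delta^2)$. Since $R=O(ML)$, this is $O(K(ML)^{13}\varepsilon^{-2/p})$. ∎

### B.2 Proof of Proposition 3.3

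Keep $\varepsilon_0$ and $\delta$, but define $\eta$ by $\delta=16A\eta^2$ and set $\varepsilon_{t+1}=\delta\varepsilon_t+5\xi$. Let $F,\tilde F,Q,J$ be the $q_{\rm ref}$-averages of $r_j,\tilde r_j,Q_j,J_j$. Inequalities (4) and (5) hold for these averages. Let $w^\circ$ minimize $F$ on $\mathcal D$, and put $\operatorname{gap}(v)=F(v)-F(w^\circ)$.

We maintain one center $c$ with $w^\circ\le Rc$ and $\operatorname{gap}(c)\le\varepsilon_t$. By (8), we can start from $\mathbf 1/M$.

Optimality of $w^\circ$ gives $J(v,v')\le\operatorname{gap}(v)+\operatorname{gap}(v')$. Inequality (5) at the midpoint gives $Q(v)\le2AJ(v,c)$. So for $v\in\mathcal T_c$,
$$Q(v)+Q(w^\circ)\le2A\big(\operatorname{gap}(v)+2\varepsilon_t\big).$$
Put $\varepsilon'=4A\eta^2\varepsilon_t+\xi$. Applying (4) to $v$ and $w^\circ$, and using $2A\eta^2\le1/4$, yields
$$\tilde F(v)-\tilde F(w^\circ)\ge\tfrac12\operatorname{gap}(v)-\varepsilon'.$$

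Therefore the set $\{v\in\mathcal T_c:\tilde F(v)\le\min_{\mathcal T_c}\tilde F+\varepsilon'\}$ contains $w^\circ$, and all its points have gap at most $4\varepsilon'$. Maximize each of the $M$ coordinates over this set, average the maximizers, and round. The resulting center $c'$ satisfies $w^\circ\le2Mc'$ and $\operatorname{gap}(c')\le4\varepsilon'+\xi=\varepsilon_{t+1}$.

After $p$ passes, (8) bounds the excess risk of the center over $\Delta_M$ by $\varepsilon/4+\delta^p\varepsilon_0+7\xi\le\varepsilon$. The memory is $O(KM^3L^2A^3/\delta)=O(K(ML)^9\varepsilon^{-1/p})$. ∎

## Appendix C. Pointer Chasing

The next lemma is a version of a standard result [9–11]. We include a proof for the exact number of rounds that we need.

Let $|V|=B\ge4$. Player $P_0$ holds a uniform $z_0\in V$. For $1\le t\le p$, player $P_t$ holds a uniform function $f_t:V\to V$. All inputs are independent, and $z_t=f_t(z_{t-1})$. In each of $p$ rounds, the players $P_p,\dots,P_0$, in this order, each write $S$ bits on a blackboard.

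**Lemma C.1.** *If $z_p$ can be guessed from the blackboard with probability at least $1/2$, then $S\ge B/(16p^3)$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. Let $P_t$ also announce $z_t$ at the end of round $t+1$. Let $\Pi_t$ be the transcript after $t$ rounds, which includes $z_0,\dots,z_{t-1}$. Given any partial transcript, the inputs are independent, and a new message changes only the conditional law of its author's input.

Let $\mathrm{tv}_t$ be the expected total variation distance between the law of $z_t$ given $\Pi_t$ and the uniform law. Then $\mathrm{tv}_0=0$.

For $t<p$, let $\Gamma$ consist of $\Pi_t$ and the messages of $P_p,\dots,P_{t+1}$ in round $t+1$. The pointer $z_t$ is determined by $\Pi_t$ and the input of $P_t$. So it has the same law given $\Gamma$ as given $\Pi_t$. Likewise, $f_{t+1}$ has the same law given $\Pi_{t+1}$ as given $\Gamma$.

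Let $d_\Gamma(z)\in[0,1]$ be the distance from uniform of the law of $f_{t+1}(z)$ given $\Gamma$. Then
$$\mathrm{tv}_{t+1}=\mathbb E\,d_\Gamma(z_t)\le\mathrm{tv}_t+\frac1B\sum_z\mathbb E\,d_\Gamma(z)\le\mathrm{tv}_t+\sqrt{\frac{\mathrm I(f_{t+1};\Gamma)}B}.$$
The last step uses Pinsker's inequality, Jensen's inequality, and superadditivity of mutual information over the independent values $f_{t+1}(z)$.

The transcript $\Gamma$ is determined by the other players' inputs, which are independent of $f_{t+1}$, and at most $pS$ bits written by $P_{t+1}$. Hence $\mathrm I(f_{t+1};\Gamma)\le pS$. The guessing probability is thus at most $1/B+p\sqrt{pS/B}$, which gives the claim. ∎

If each player generates one segment of a stream, in the order $P_p,\dots,P_0$, then a $p$-pass algorithm yields such a protocol. Each player writes down the state of the algorithm at the end of its segment.

## Appendix D. Storing Tables in a Non-Polynomial Loss

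### D.1 Choice of the interval

Since $\ell$ is not a polynomial, its distributional derivative of order $d+1$ is nonzero on $(0,1)$. So for some $U$ with a smooth density and sufficiently small support, $\phi^{(d+1)}$ has no zero on some open interval. By Rolle's theorem, each lower derivative has finitely many zeros there. Choose $I$ to avoid them. Monotonicity and convexity then give $\phi'<0<\phi''$ on $I$.

### D.2 Weights and examples

We use the parameters in (6). Identify $V=[n]^d$ with the vectors in $\{0,1\}^{dn}$ that have exactly one $1$ in each of $d$ groups of $n$ coordinates.

Split $w\in\Delta_M$ into halves $w^+,w^-$, and write
$$x=\Lambda(w^+-w^-)=(x^0,\dots,x^p),\qquad x^t\in\mathbb R^{dn}.$$
The vector $x$ ranges over the $\ell_1$ ball of radius $\Lambda$. For $\|\alpha\|_\infty\le h$, the random example $a=(u+U)\mathbf 1+\Lambda(\alpha,-\alpha)$ has expected loss $\phi(u+\alpha^\top x)$. The argument of $\phi$ lies in $I$. Similarly, $a=(u'+U)\mathbf 1$ has constant expected loss $\phi(u')$ for $u'\in I$.

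All entries of these examples lie in a fixed compact subinterval of $(0,1)$, on which $\ell$ is bounded and Lipschitz. Hoeffding's inequality and a net of $\Delta_M$ with $(C/\varepsilon)^M$ points give the following fact.

**Lemma D.1 (Sampling).** *Draw at least $CM\varepsilon^{-2}\log(1/\varepsilon)$ independent examples from any mixture of these laws, and round them to $O(\log(1/\varepsilon))$ bits. With probability at least $1-1/(20M)$, their average loss is within $\varepsilon/2$ of the expected loss for all $w$. The constants depend only on $(\ell,U,I)$.*

### D.3 Table lookup

Let $\sigma$ be uniform on $\{\pm1\}^{dn}$. For $z\in V$ and $y\in\mathbb R^{dn}$, write $y^z=\prod_{k:z_k=1}y_k$. For a table $g:V\to[-1,1]$, a smooth function $\psi$ on $I$, and $\|y\|_1\le\Lambda$, define
$$P_g(\sigma)=\sum_{z\in V}g(z)\sigma^z,\qquad T_{\psi,g}(y)=\mathbb E\big[P_g(\sigma)\,\psi(u+h\sigma^\top y)\big].$$

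**Lemma D.2 (Lookup).** *Suppose $\psi^{(d)}$ has no zero on $I$. There is a number $c_\psi$, independent of $g$ and $n$, with $|c_\psi|\ge h^d\min_I|\psi^{(d)}|$, such that for all $z\in V$,*
$$T_{\psi,g}(z)=c_\psi\,g(z),\qquad |T_{\psi,g}(y)-T_{\psi,g}(z)|\le C\|y-z\|_1.$$
*Here $C$ may depend on $\psi,I,d,p$, but not on $n$ or $g$.*

*Proof.* Apply the fundamental theorem of calculus in each of the $d$ coordinates in the support of $z'\in V$. This gives
$$\mathbb E\big[\sigma^{z'}\psi(u+h\sigma^\top y)\big]=h^d\,y^{z'}\,\mathbb E\,\psi^{(d)}(u+h\tilde\sigma^\top y),$$
where $\tilde\sigma$ is $\sigma$ with those coordinates replaced by independent uniform variables on $[-1,1]$.

At $y=z$, the right side vanishes unless $z'=z$. In that case it equals a number $c_\psi$ that does not depend on $z$ or $n$. The lower bound on $|c_\psi|$ holds because $\psi^{(d)}$ has constant sign.

For general $y$, the term $z'=z$ is $h\max_I|\psi'|$-Lipschitz. Every other $z'$ uses a coordinate outside the support of $z$. Hence $\sum_{z'\ne z}|y^{z'}|\le\Lambda^{d-1}\|y-z\|_1$, which bounds the remaining terms. ∎

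For $t\ge1$, player $P_t$ uses the tables $g_{t,k}(z)=f_t(z)_k-1/n$, where $k\in[dn]$. The entries of each table are independent and centered, and lie in an interval of length one. Put $H=\sqrt{MB}$. Hoeffding's inequality and a union bound show that
$$|P_{g_{t,k}}(\sigma)|\le H\qquad\text{for all }t,k,\sigma,\tag{10}$$
except with probability $M2^Me^{-2M}<1/20$. This is the usual Kahane–Salem–Zygmund estimate. A player whose tables violate (10) emits arbitrary examples. We assume (10) from now on.

## Appendix E. Proof of Proposition 4.1

Constants in this appendix depend only on $(\ell,U,I)$. We use only the exact identity in Lemma D.2 and its bound on $|c_\phi|$.

**Step 1: constraints.** For $\varsigma\in\{\pm1\}$ and $|s|\le\Lambda$, let
$$\chi_\varsigma(s)=\frac{\phi(u-\varsigma hs)-\phi(u)}{|\phi(u-\varsigma h)-\phi(u)|}.$$
Then $\chi_\varsigma(s)=\varsigma s$ for $s\in\{0,1\}$, and $\varsigma\chi_\varsigma'\ge c_1:=\min_I|\phi'|/\max_I|\phi'|$.

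Let $b_0$ be the common value of $\mathbb E\,\phi(u+h\sigma^\top z)$ over $z\in V$. For $t\ge1$, define
$$G_{t,k,\varsigma}(y)=\frac H{|c_\phi|}\left(\mathbb E\Big[\Big(1-\varsigma\operatorname{sgn}(c_\phi)\frac{P_{g_{t,k}}(\sigma)}H\Big)\phi(u+h\sigma^\top y)\Big]-b_0\right)-\frac\varsigma n.$$
The factor multiplying $\phi$ has mean one, and it is nonnegative by (10). Lemma D.2 gives $G_{t,k,\varsigma}(z)=-\varsigma f_t(z)_k$ for $z\in V$. Set
$$F_{0,k,\varsigma}(x)=\chi_\varsigma(x^0_k)-\varsigma(z_0)_k,\qquad F_{t,k,\varsigma}(x)=\chi_\varsigma(x^t_k)+G_{t,k,\varsigma}(x^{t-1}).$$
There are $M$ such functions. All of them vanish at the feasible point $x^*=(z_0,\dots,z_p)$.

**Step 2: one class for each constraint.** Put $W_0=1/h$, and put $W_t=W=H/|c_\phi|+1/h$ for $t\ge1$. Then $W_0\le CM$ and $W\le CMZ\sqrt B$.

Each function $F=F_{t,k,\varsigma}$ has the form
$$F(x)=c_F+\int\phi(u+\alpha^\top x)\,d\mu(\alpha),$$
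where $\mu$ is a positive measure on $\{\|\alpha\|_\infty\le h\}$. Both $|c_F|$ and the total mass $|\mu|$ are at most $CW_t$.

Let $\rho_t=c_2/W_t$ for a small constant $c_2$. Since $\phi(u)$ is interior to $\phi(I)$, there is $u'\in I$ with
$$(1-\rho_t|\mu|)\,\phi(u')=\phi(u)+\rho_tc_F.$$
Complete $\rho_t\mu$ to a probability distribution using constant examples at $u'$. The expected loss is then exactly $\phi(u)+\rho_tF(x)$.

Player $P_t$ knows this law and draws class $(t,k,\varsigma)$ from it, with the sample size of Lemma D.1. With probability at least $19/20$, all empirical class risks are uniformly within $\varepsilon$ of their expectations. The values of $N$ and $b$ are as stated.

**Step 3: decoding.** Take $\tau=\phi(u)+\varepsilon$. Every class risk at $x^*$ is at most $\tau$, so $\kappa^*=0$. By (1), a valid output $\hat x$ has all class risks at most $\tau+\varepsilon$. Hence
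$$F_{t,k,\varsigma}(\hat x)\le3\varepsilon/\rho_t\qquad\text{for all }t,k,\varsigma.$$

Put $\zeta_t=\|\hat x^t-z_t\|_1$. Each $G_{t,k,\varsigma}$ is $CW$-Lipschitz in $\ell_1$. For $t\ge1$, choose $\varsigma$ to be the sign of $\hat x^t_k-(z_t)_k$. Then
$$c_1\big|\hat x^t_k-(z_t)_k\big|\le\chi_\varsigma(\hat x^t_k)-\chi_\varsigma\big((z_t)_k\big)=F_{t,k,\varsigma}(\hat x)+G_{t,k,\varsigma}(z_{t-1})-G_{t,k,\varsigma}(\hat x^{t-1}),$$
and the right side is at most $CW(\varepsilon+\zeta_{t-1})$. At $t=0$ the same argument gives the bound $CW_0\varepsilon$. Summing over $k$,
$$\varepsilon+\zeta_0\le CM^2\varepsilon,\qquad \varepsilon+\zeta_t\le CM^2Z\sqrt B\,(\varepsilon+\zeta_{t-1}).$$

With the stated $\varepsilon$ and a large enough constant, $\zeta_p<1/2$. Rounding $\hat x^p$ therefore recovers $z_p$. The overall success probability is at least $2/3-1/10>1/2$, so Lemma C.1 applies. ∎

## Appendix F. Proof of Proposition 4.3

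Constants now depend on $\ell,p,d$, but not on $n$. Put $\theta=n^{-2^{p+2}}$.

**Step 1: quadratic penalties.** Let $b_1<0$ and $b_2>0$ be the common values of $\mathbb E\,\phi'(u+h\sigma^\top z)$ and $\mathbb E\,\phi''(u+h\sigma^\top z)$ over $z\in V$. For $t\ge1$, put
$$\Psi_{t,k}(\sigma)=\frac{P_{g_{t,k}}(\sigma)}{c_{\phi'}}+\frac1{nb_1}.$$
Then $|\Psi_{t,k}|\le CH$. By Lemma D.2 with $\psi=\phi'$,
$$\mathbb E\big[\Psi_{t,k}(\sigma)\,\phi'(u+h\sigma^\top y)\big]=f_t(z)_k+O(\|y-z\|_1)\qquad(z\in V).\tag{11}$$

Let $s_t=c_3/H$, with $c_3$ small enough that $|b_2s_t\Psi_{t,k}|\le1$. Since $d\ge2^{p+3}$, we have $s_t\le\theta\le h$ for large $n$. With $k\in[dn]$ and $\varsigma\in\{\pm1\}$ uniform and independent of $\sigma$, define
$$F_t(x)=\mathbb E\Big[\big(1-\varsigma b_2s_t\Psi_{t,k}(\sigma)\big)\,\phi\big(u+h\sigma^\top x^{t-1}+\varsigma s_tx^t_k\big)\Big].$$
The first factor is a probability density. So $F_t$ is the expected loss of a law that $P_t$ can sample.

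Expand $\phi$ to second order in $\varsigma s_tx^t_k$ and average over $\varsigma$. Using (11) and $\|x^t\|_1\le\Lambda$, we obtain
$$F_t(x)=\mathbb E\,\phi(u+h\sigma^\top x^{t-1})+\frac{b_2s_t^2}{dn}\Big[\tfrac12\|x^t\|_2^2-z_t^\top x^t+O\big(\theta+\|x^{t-1}-z_{t-1}\|_1\big)\Big].\tag{12}$$

For $t=0$, use the same definition without the term $h\sigma^\top x^{t-1}$. Take $s_0=\theta$ and $\Psi_{0,k}=(z_0)_k/\phi'(u)$, and replace $b_2$ by $\phi''(u)$. Then (12) holds with first term $\phi(u)$ and error $O(\theta)$ in the bracket.

**Step 2: the stream.** Set
$$\mu_0=1,\qquad \mu_{t+1}=\theta\mu_ts_t^2/n,\qquad \varepsilon=\mu_{p+1}.$$
Since $H^2=\Theta(n^{d+1})$, we have $\varepsilon=\Theta(n^{-dp-k_p})$ with $k_p=(p+3)2^{p+2}+2p+1$.

Player $P_t$ contributes $\lceil\mu_tN_0\rceil$ draws from its law to class 1, where $N_0$ is a sufficiently large power of $n$. By Lemma D.1, with probability at least $19/20$, the risk $r_1$ is uniformly within $\varepsilon$ of
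$$F=\sum_{t=0}^p\mu_tF_t\Big/\sum_{t=0}^p\mu_t.$$
Player $P_0$ also supplies class 2, which consists of equally many copies of $a=\mathbf 1$. Thus $r_2\equiv\ell(1)$, and a valid ERM output minimizes $r_1$ to within $2\varepsilon$.

**Step 3: the RS instance.** Note that $\ell(1)<\phi(u)$, and that $r_1\to\phi(u)$ uniformly as $n\to\infty$. Take $\tau=(3\phi(u)+\ell(1))/4$. For large $n$, every $w$ satisfies $q_{\rm ref}^\top r(w)<\tau<r_1(w)$. Under KL,
$$\Phi(\kappa;\rho)=\kappa\log\frac{e^{\rho_1/\kappa}+e^{\rho_2/\kappa}}2,$$
and fragility is the unique positive root of $\Phi=\tau$ [1, Section 3.2].

So $\kappa^*$ converges to the root for $\rho=(\phi(u),\ell(1))$, and $\Phi(\kappa^*;r(w))\ge\tau$ for all $w$. Also $\partial\Phi/\partial\rho_1\ge1/2$ whenever $\rho_1\ge\rho_2$. Hence (1) again forces the output to minimize $r_1$ to within $2\varepsilon$.

**Step 4: decoding.** In either task, a valid output satisfies $F(\hat x)\le\min F+4\varepsilon$. Put $\zeta_t=\|\hat x^t-z_t\|_1$ and $\zeta_{-1}=0$. We prove by induction that
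$$\zeta_t\le Cn\,\theta^{2^{-t-1}}\le C/n\qquad(0\le t\le p).$$

Compare $\hat x$ with $x'=(\hat x^0,\dots,\hat x^{t-1},z_t,0,\dots,0)$. By the induction hypothesis, each block of $x'$ has norm at most $2d$, so $x'$ is feasible. The terms with index below $t$ agree at the two points. The terms with index above $t$ are bounded and have total weight $O(\mu_{t+1})$. Since $\varepsilon\le\mu_{t+1}$,
$$\mu_t\big(F_t(\hat x)-F_t(x')\big)\le C\mu_{t+1}.$$

The first term of (12) cancels in this difference. We are left with $\|\hat x^t-z_t\|_2^2\le C(\theta+\zeta_{t-1})$. Hence $\zeta_t\le C\sqrt{n(\theta+\zeta_{t-1})}$, which completes the induction.

For large $n$, rounding $\hat x^p$ recovers $z_p$ with probability at least $2/3-1/10$. Lemma C.1 finishes the proof. ∎

## Appendix G. Proofs of Theorem 2.4 and Its Corollaries

**Theorem 2.4.** (a) If $\ell$ has degree $k$, the class sums of all monomials in $a_i$ of degree at most $k$ determine $r$ exactly. They can be computed in one pass with $O_k(KM^kL)$ bits.

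(b) Suppose that $C(MKL)^C\varepsilon^{-\alpha}$ bits suffice. Fix $d$ and let $n\to\infty$, so that $MKL=O(n^3)$. In Proposition 4.1, $\varepsilon^{-1}=\Theta(n^{p(d+8)/2})$. Therefore
$$d\le3C+\alpha p(d+8)/2.$$
Letting $d\to\infty$ gives $\alpha\ge2/p$. For ERM, Proposition 4.3 gives $d\le3C+\alpha(dp+k_p)$, and so $\alpha\ge1/p$.

(c) Combine (b) with Propositions 3.2 and 3.3. ∎

**Corollary 2.5.** The upper bound is Proposition 3.2. For the lower bound, we may assume $p\gamma<1$. Apply Proposition 4.1 with $U=0$ and $I=[1/4,3/4]$, so that its constants do not depend on $d$. On $I$ we have $|\phi^{(d)}|\ge(d-1)!\ge(d/e)^d/d$. Hence $Z\le1+dD^d$, where $D=8e(p+1)$.

Fix $n$ so large that $n>(nD^2)^{1-p\gamma}$, and let $d\to\infty$. Then
$$n^d\le N^{1/p}\le d^{O(1)}(nD^2)^d.$$
It follows that $M,K,b=O(\log N)$, and that $n^d/(16p^3)\ge N^{1/p-\gamma}$ for large $d$. Finally, $N^{-1/2}$ is at most the accuracy required in Proposition 4.1, so that lower bound applies. ∎

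**Corollary 2.6.** For the upper bound, the stated number of passes makes $\varepsilon^{-2/p}\le M^2$ in Proposition 3.2.

For the converse, fix an integer $d>6C+3$. Put
$$n=\big\lfloor\sqrt{M/(4d)}\big\rfloor,\qquad p=\lfloor c\log(1/\varepsilon)/\log M\rfloor.$$
We may assume $p\ge1$. For large $M$ we have $p\le n$, so the instance of Proposition 4.1 has at most $M$ models and classes. Pad it by duplicating models and classes.

The accuracy required by that instance is at least $M^{-C'p}$, where $C'$ depends only on $\ell$ and $d$. This is at least $\varepsilon$ if $c\le1/C'$. Moreover $L=O(\sqrt M)$. For large $M$, therefore,
$$(MKL)^C\le M^{3C}<n^{d-3}/16\le B/(16p^3).$$
So $p$ passes do not suffice. ∎
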